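# On the strength of a limited number of maximal covers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case factor by which linear programming bounds, for non-negative objectives, deteriorate when only some of the maximal covers of a 0-1 knapsack constraint in $n$ variables are used instead of all of them. Suppose first that the relaxation consists of covers and variable bounds alone. Then the factor is exactly $5/3$ for the covers obtained from consecutive minimal covers and alternates, and an explicit family of fewer than $n^3$ covers lowers it to $e/(e-1)$. Any further constant gain requires exponentially many covers: for $n^3\le N\le 2^n$, the best factor attainable with $N$ covers is $e/(e-1)-\Theta(\sqrt{(\log N)/n})$. If the knapsack constraint is also kept and $k$ is fixed, then $O(n^{k-1})$ covers give the factor $1+1/k$, and no system of $o(n^k)$ valid inequalities in the original variables does asymptotically better.

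**Keywords:** Maximal covers, knapsack constraints, worst-case analysis, approximate formulations

**Mathematics Subject Classification:** 90C10, 90C57

## 1 Introduction

Let

$$\sum_{j\in J}a_jx_j\le b \tag{1}$$

be a knapsack constraint in 0-1 variables, where $J=\{1,\dots,n\}$ and $0<a_1\le\dots\le a_n\le b<\sum_{j\in J}a_j$. Let $M$ be the set of points of $[0,1]^n$ that satisfy the inequalities of all its maximal covers. These covers are the extensions of the strong covers of [1], and they have the same 0-1 solutions as (1), see [2, 3].

A *relaxation* is a polytope $Q\subseteq[0,1]^n$ that contains the 0-1 solutions of (1). Its *loss* is

$$L(Q)=\min\{\lambda \mid Q\subseteq\lambda M\}.$$

Equivalently, $L(Q)$ is the largest ratio between the maxima over $Q$ and over $M$ of a non-zero, non-negative linear objective. This way of comparing relaxations is taken from [5, 8]. The *worst-case loss* of a procedure is the supremum of its loss over all constraints (1).

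Muñoz [10] gives two procedures, which we call Algorithms 1 and 2 as in that paper. The first lists all maximal covers. The second refines a procedure of Dietrich, Escudero, Garín and Pérez [6], and lists those that come from consecutive minimal covers and their alternates. On one constraint with 40 variables they return about $5.8\cdot10^9$ covers and 96 covers, respectively. In view of this, [10] suggests running Algorithm 1 with a limit on the number of covers.

These counts do not tell how much strength is lost. We determine the loss of Algorithm 2, and how far it can be reduced with a given number of covers. We know of no earlier bounds for either question. The closest results concern the convex hull of the solutions of (1). It can be approximated within any fixed factor greater than 1 by a system of polynomial size if new variables are allowed [4], but not in the original variables [7]. The lower bound of [7] does not apply to $M$, which is a weaker target.

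Section 2 fixes the notation and recalls what we need from [10]. Sections 3 and 4 treat relaxations made of covers and bounds alone, as in the notion of dominance of [10]. Section 3 finds the loss of Algorithm 2 and improves on it, and Section 4 shows that a further constant improvement needs exponentially many covers. Section 5 treats relaxations that also keep (1). Section 6 collects the results.

## 2 Covers and ranks. Basic concepts and results

We write $[i,j]$ for the set of integers from $i$ to $j$, and $\tau=e/(e-1)=1.5819\ldots$ For $S\subseteq J$, let $X(S)=\sum_{j\in S}x_j$ and $a(S)=\sum_{j\in S}a_j$, and let $\mathbf 1_S$ be the incidence vector of $S$. We say that $S$ *fits* if $a(S)\le b$. Let $g(S)=\max(J\setminus S)$, with $g(J)=0$.

**Definition 1.** *The **rank** $r(S)$ is the largest cardinality of a subset of $S$ that fits. The **rank inequality** of $S$ is $X(S)\le r(S)$.*

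**Definition 2.** *The **order** of $S$ is the number of its elements that are smaller than $g(S)$.*

Thus $S$ has order at most $s$ when it consists of a final segment of $J$, possibly empty, and at most $s$ other indices.

The covers implied by (1) correspond in [10] to the valid inequalities $X(C^+)-X(C^-)\le k-|C^-|$, with $C^+,C^-$ disjoint and $k\in[1,|C^+\cup C^-|]$. One inequality *dominates* another if it implies it on $[0,1]^n$. A cover is *maximal* if no other one dominates it. A set $C$ is a *minimal cover* if $C$ does not fit and $C\setminus\{\min C\}$ does. Its *extension* is $E(C)=C\cup[\max C,n]$.

**Theorem 1** (see [10, Section 2]). *The maximal covers are the sets $S=E(C)$, with $C$ a minimal cover, such that either $S=J$ or $(C\setminus\{\max C\})\cup\{g(S)\}$ fits. The inequality of $S$ is $X(S)\le|C|-1$.*

Here $C$ consists of the $|C|$ smallest indices of $S$, so $|C|-1=r(S)$.

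**Lemma 1.** *A set $S$ with $r(S)<|S|$ is a maximal cover if and only if*

*(a) $r(S\setminus\{\min S\})=r(S)$, and*

*(b) $S=J$ or $r(S\cup\{g(S)\})>r(S)$.*

**Proof.** Necessity is immediate from Theorem 1. Conversely, let $C$ consist of the $r(S)+1$ smallest indices of $S$. By (a), $C$ is a minimal cover. If $S=J$, we are done. Otherwise, by (b), the $r(S)+1$ smallest indices of $S\cup\{g(S)\}$ fit. Hence $g(S)<\max C$, so $S=E(C)$, and these indices form the set $(C\setminus\{\max C\})\cup\{g(S)\}$. ∎

**Lemma 2.** *If $r(S)<|S|$, the rank inequality of $S$ is dominated by that of a maximal cover whose order is at most the order of $S$.*

**Proof.** If (a) fails, delete $\min S$. If (a) holds and (b) fails, add $g(S)$. In either case the new rank inequality dominates the old one, the order does not increase, and $|S|-r(S)$ does not decrease. Moreover, $2r(S)-|S|$ drops by one. So the process stops, and by Lemma 1 it stops at a maximal cover. ∎

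Consequently $M=\{x\ge0\mid X(S)\le r(S)\ \forall S\subseteq J\}$, and

$$L(Q)=\max\{X(S)/r(S)\mid x\in Q,\ \emptyset\ne S\subseteq J\}. \tag{2}$$

It suffices to take maximal covers $S$ in (2), since they define $M$ together with the bounds and they give a maximum of at least 1.

Every implied cover is dominated by the rank inequality of its set $C^+$, because subsets of a set that fits also fit. Hence non-maximal covers give no advantage when the number of covers is limited.

Let $Q_s$ be the set of points of $[0,1]^n$ that satisfy the inequalities of the maximal covers of order at most $s$. By Lemma 2, these points satisfy the rank inequality of *every* set of order at most $s$.

We use two facts from [10, Sections 3 and 4].

- Algorithm 1 lists the maximal covers by non-decreasing rank.
- Algorithm 2 lists the maximal covers of the form $E(C)$ or $(E(C)\setminus\{t\})\cup\{l\}$, both of rank $|C|-1$. Here $C$ is a minimal cover made of consecutive indices, $t\in C$ satisfies $a_t=a_{\min C}$, and $l$ is an *alternate*, that is, $l<\min C$ and $a_l+a(C\setminus\{\min C\})>b$.

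**Lemma 3.** *Algorithm 2 lists every maximal cover of order at most 1.*

**Proof.** A maximal cover of order 0 is the extension of a consecutive minimal cover. One of order 1 and rank $k$ has the form $S=\{l\}\cup[g+1,n]$, where $l<g$ and $\{l\}\cup[g+1,g+k]$ is a minimal cover. Then $C=[g,g+k]$ is also a minimal cover, $l$ is an alternate of it, and $S=(E(C)\setminus\{g\})\cup\{l\}$. ∎

## 3 Strength of consecutive minimal covers and alternates

In the proofs of Sections 3 and 4 we scale (1) so that $b=1$. Given a set $S$ with $r(S)=k<|S|$, let $j_0<\dots<j_k$ be its $k+1$ smallest indices, and let $w_i=a_{j_i}$. Then

$$w_0+\dots+w_k>1. \tag{3}$$

The next lemma shows that a large value of $X(S)$ forces the $w_i$ to be small. Comparing this with (3) will bound $X(S)$.

**Lemma 4.** *Let $x\in[0,1]^n$, let $r(S)=k$, and let $R$ be a real number with $k<R\le\lceil X(S)\rceil$. Let $0\le q\le i\le k$ and $\{j_{i-q},\dots,j_{i-1}\}\subseteq B\subseteq[j_{i-q},j_i-1]$. If $x$ satisfies the rank inequality of $U=B\cup[j_i,n]$, then*

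$$(R-i+q)\,w_i\le1+\sum_{j\in B}(w_i-a_j).$$

**Proof.** The set $U$ contains all but $i-q$ elements of $S$, so $r(U)\ge X(U)\ge X(S)-i+q$. Since $r(U)$ is an integer, some $T\subseteq U$ with $|T|\ge R-i+q$ fits. We have $a_j\le w_i$ on $B$ and $a_j\ge w_i$ on $U\setminus B$. Therefore $1\ge a(T)\ge|T|\,w_i-\sum_{j\in B}(w_i-a_j)$. ∎

**Proposition 1.** *Let $S$ be a set of rank $k\ge1$. Then*

*(a) $X(S)\le2k$ for all $x\in Q_0$.*

*(b) $X(S)\le5k/3$ for all $x\in Q_1$.*

*(c) $X(S)\le\tau k-1/9$ for all $x\in Q_2$.*

**Proof.** All three bounds exceed $k$, so we may assume that $X(S)>k$.

(a) By (3), no $k+1$ indices of $[j_k,n]$ fit. Hence $X(S)\le k+X([j_k,n])\le2k$.

For the other two claims, let $x\in Q_s$, $R=\lceil X(S)\rceil$ and $m=R-k\ge1$. Lemma 4, with $q=\min\{s,i\}$ and $B=\{j_{i-q},\dots,j_{i-1}\}$, gives

$$(R-i)\,w_i+\sum_{t=1}^{\min\{s,i\}}w_{i-t}\le1\qquad\forall i\in[0,k]. \tag{4}$$

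If $k\le s$, the case $i=k$ contradicts (3). So $k>s$.

Suppose that $y_m,\dots,y_R\ge0$ satisfy

$$u\,y_u+y_{u-1}+\dots+y_{u-s}\ge1\qquad\forall u\in[m,R], \tag{5}$$

where $y_u=0$ for $u<m$. Multiply inequality $i$ of (4) by $y_{R-i}$ and add. By (5), each $w_i$ receives a coefficient of at least 1, so (3) yields

$$Y:=y_m+\dots+y_R>1.$$

To bound $Y$ we use $\frac1v\le\ln\frac{2v+1}{2v-1}$ for $v\ge1$, which follows from the convexity of $1/v$.

(b) For $s=1$, the values $y_m=1/m$ and $y_u=1/(u+1)$ for $u>m$ satisfy (5). They give

$$Y=\frac1m+\sum_{v=m+2}^{R+1}\frac1v .$$

Suppose that $R>5k/3$, that is, $2R\le5m-1$. As $R\ge m+2$, we have $m\ge2$. If $m=2$, then $R=4$ and $Y=19/20$. If $m\ge3$, then

$$Y\le\ln\frac{(2m+1)(5m+2)}{(2m-1)(2m+3)}\le\ln2.7<1,$$

where the second inequality is equivalent to $8m^2+18m\ge101$. Both cases contradict $Y>1$.

(c) It suffices to prove that

$$R>em+\tfrac15, \tag{6}$$

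since substituting $m=R-k$ then gives $R<\tau k-\frac1{5(e-1)}<\tau k-\frac19$.

If $m=1$, then $R=k+1\ge4$ and (6) holds. For $m\ge2$, take

$$y_m=\frac1m,\qquad y_{m+1}=\frac{m-1}{m(m+1)},\qquad y_u=\frac1{u+2}\quad(u\ge m+2).$$

Condition (5) holds with equality for $u=m$ and $u=m+1$. For larger $u$ it reads $y_{u-1}+y_{u-2}\ge2/(u+2)$. This is true for $u=m+2$, since $y_m+y_{m+1}=2/(m+1)$. For $u\ge m+3$ both terms are at least $1/(u+2)$, since $y_{m+1}\ge1/(m+5)$. Thus

$$1<Y=\frac2{m+1}+\sum_{v=m+4}^{R+2}\frac1v .$$

The right-hand side increases with $R$, and it is less than $0.98$ for $(m,R)=(2,5)$ and $(3,8)$. So for $m\in\{2,3\}$ we get $R\ge3m$, which implies (6). For $m\ge4$ we have $(m+2)(2m+2)\le m(2m+7)$, and therefore

$$1<\ln\frac{m+2}{m}+\ln\frac{2R+5}{2m+7}\le\ln\frac{2R+5}{2m+2}.$$

This gives $R>em+e-5/2$, and (6) follows. ∎

**Example 1.** For the constraint $x_1+x_2+2x_3\le2$, the point $(1,0,1)$ belongs to $Q_0$, whereas $r(\{1,3\})=1$. Hence $L(Q_0)\ge2$.

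**Example 2.** Take $b=3099$ and

$$a=(601,\,602,\,603,\,604,\,605,\,806,\,807,\,808,\,1109,\,1110).$$

This constraint has the same 0-1 solutions as $6X([1,5])+8X([6,8])+11X([9,10])\le30$. Its consecutive minimal covers are $[2,6]$, $[3,7]$, $[4,8]$, $[6,9]$ and $[7,10]$. As the coefficients are distinct, Algorithm 2 only uses $t=\min C$. It returns the eight inequalities

$$x_l+X([3,10])\le4\quad\forall l\in[1,2],\qquad\qquad x_l+X([7,10])\le3\quad\forall l\in[1,6].$$

Let $S=\{1,2,6,9,10\}$. The point $\mathbf 1_S$ satisfies all eight and has $X(S)=5$. But $r(S)=3$, since $601+602+806+1109>3099$. Hence the loss is at least $5/3$.

**Theorem 2.** *For relaxations made of covers and bounds alone, the worst-case loss of $Q_0$ is 2 and that of Algorithm 2 is $5/3$. Moreover, $L(Q_2)<\tau$ for every constraint (1).*

**Proof.** The upper bounds follow from (2), Lemma 3 and Proposition 1. The lower bounds are Examples 1 and 2. ∎

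By Lemma 1, the following procedure lists the covers that define $Q_2$.

**Algorithm A.**

Step 1. Compute $a([1,j])$ for all $j\in J$.

Step 2. For each $g\in[0,n]$ and each $B\subseteq[1,g-1]$ with $|B|\le2$, let $S=B\cup[g+1,n]$. Output $S$, stored as the pair $(B,g)$, if $r(S)<|S|$ and conditions (a) and (b) of Lemma 1 hold.

The procedure examines $1+n+\binom n2+\binom n3\le n^3/2$ sets. Each rank is found by binary search in the sums of Step 1, so $O(n^3\log n)$ arithmetic operations suffice.

## 4 Strength of the best family with a given number of covers

Let $\Lambda(n,N)$ be the least $\lambda$ such that every constraint (1) in $n$ variables has at most $N$ maximal covers that, with the bounds, define a relaxation of loss at most $\lambda$. The covers may depend on the constraint in any way, and no limit is placed on the time needed to find them.

**Proposition 2.** *For all $n,N\ge2$, we have $\Lambda(n,N)\ge\tau-34\sqrt{(\log_2N)/n}$.*

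**Proof.** Let $q=\lceil\log_2N\rceil$ and $p=\lfloor\frac13\sqrt{n/q}\rfloor$. Since

$$\frac8{p+1}\le24\sqrt{q/n}\le34\sqrt{(\log_2N)/n},$$

it suffices to show that $\Lambda(n,N)\ge\tau-8/(p+1)$. This is trivial for $p=0$. So let $p\ge1$ and $D=\lceil ep\rceil\le3p$.

*The constraint.* Take $b=1$ and classes of indices $G_D,G_{D-1},\dots,G_p$, where the indices of $G_i$ have coefficient $1/(iq)$. The class $G_p$ has $pq$ indices. Each other class consists of $q$ disjoint groups of $D$ indices. This uses at most $D^2q\le n$ indices. The remaining ones are placed in $G_D$, outside its groups.

*A random set of small rank.* Let $S$ consist of $G_p$ and one index from each group, chosen uniformly and independently. Then $S$ has exactly $iq$ elements in $G_p\cup\dots\cup G_i$, and $|S|=Dq$. Its $(D-p+1)q$ smallest indices have total weight

$$\sum_{i=p}^D\frac1i>\ln\frac{D+1}p>1 .$$

Hence, for every outcome,

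$$\frac{|S|}{r(S)}\ge\frac D{D-p+1}\ge\frac{ep}{(e-1)p+2}\ge\tau\,\frac p{p+2}. \tag{7}$$

*A fixed cover is rarely violated by much.* Let $U$ be a maximal cover of rank $k$, and let $G_i$ be the class of its $(k+1)$-th smallest index. The $k+1$ smallest indices of $U$ do not fit, and their coefficients are at most $1/(iq)$. So $k\ge iq\ge pq$. Also $k\le Dq$, because every coefficient is at least $1/(Dq)$.

Let $U'=U\cap(G_{i+1}\cup\dots\cup G_D)$ and $Z=|S\cap U'|$. Then $|U'|\le k\le Dq$ and

$$|S\cap U|\le iq+Z\le k+Z .$$

The variable $Z$ is a sum of independent 0-1 variables, one for each group, and its mean is $|U'|/D\le q$. Therefore $\mathbb E[2^Z]\le e^q$, and Markov's inequality gives $\Pr(Z\ge3q)\le(e/8)^q<2^{-q}$.

*Conclusion.* Fix at most $N\le2^q$ maximal covers. For some outcome $S$, we have $Z<3q$ for all of them. The point $x=\frac p{p+3}\mathbf 1_S$ then satisfies all their inequalities, because $k\ge pq$ implies $\frac p{p+3}(k+3q)\le k$. By (2) and (7), the loss is at least

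$$\tau\,\frac p{p+2}\cdot\frac p{p+3}\ge\tau\Big(1-\frac5{p+1}\Big)\ge\tau-\frac8{p+1}.\qquad∎$$

To match this bound we attach whole blocks of indices to a final segment.

**Definition 3.** *Let $h$ and $\ell$ be positive integers. The **blocks** of an index $j$ are the intervals $[j-t\ell,\ j-(t-1)\ell-1]$, $t\in[1,h]$. An **$(h,\ell)$-set** is a set $(V\cap[f,n])\cup[j,n]$, where $1\le f<j\le n$ and $V$ is a union of blocks of $j$.*

There are at most $\binom n22^h$ such sets.

**Proposition 3.** *Let $h\ell^2\ge n$ and $\varepsilon=1/(8100\,\ell)$. If $x\in Q_2$ satisfies the rank inequalities of all $(h,\ell)$-sets, then $X(S)\le(\tau-\varepsilon)\,r(S)$ for every non-empty $S\subseteq J$.*

**Proof.** Let $k=r(S)$. If $k\le900\ell$, the claim follows from Proposition 1(c). So let $k>900\ell$, and suppose that $X(S)>R$, where $R=(\tau-\varepsilon)k$. Note that $1.5k\le R\le1.6k$. Lemma 4 with $q=0$ and $B=\emptyset$ gives

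$$w_i\le\frac1{R-i}\le\frac2k\qquad\forall i\in[0,k]. \tag{8}$$

Now let $q=\lfloor k/(50\ell)\rfloor\ge1$. Call $i\in[0,k]$ *good* if $i\ge q$ and $j_i-j_{i-q}\le h\ell$. Since $\sum_{i=q}^k(j_i-j_{i-q})\le qn$, the number of values of $i$ that are not good is at most

$$q+\frac{qn}{h\ell}\le2q\ell\le\frac k{25}.$$

For a good $i$, let $V$ be the union of the blocks of $j_i$ that meet $\{j_{i-q},\dots,j_{i-1}\}$, and let $B=V\cap[j_{i-q},n]$. Then $B$ contains these $q$ indices, $|B|\le q\ell$, and $B\cup[j_i,n]$ is an $(h,\ell)$-set. By Lemma 4,

$$w_i\le\frac{1+q\ell\,(w_i-w_{i-q})}{R-i+q}\le\frac1{R-i}-\frac q{R(R+q)}+\frac{2q\ell}k\,(w_i-w_{i-q}). \tag{9}$$

We add (9) over the good values of $i$ and the first inequality of (8) over the others. Three estimates bound the result.

First, there are at least $0.96k$ good values, and $R(R+q)\le1.6\cdot1.62\,k^2$. So the middle terms of (9) add up to at most $-q/(3k)$.

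Second, $\sum_{i=q}^k(w_i-w_{i-q})\le qw_k\le2q/k$. So the last terms of (9) add up to at most $4q^2\ell/k^2\le q/(12k)$.

Third, the function $\varphi(z)=\ln\frac z{z-1}$ satisfies $\varphi(\tau)=1$, and $|\varphi'(z)|\le4/3$ for $z\ge3/2$. So

$$\sum_{i=0}^k\frac1{R-i}\le\frac1{R-k}+\varphi(\tau-\varepsilon)\le\frac2k+1+\frac{4\varepsilon}3 .$$

Using $q>k/(50\ell)-1$ and $k>900\ell$, we obtain

$$\sum_{i=0}^kw_i\le1+\frac{4\varepsilon}3+\frac2k-\frac q{4k}\le1+\frac{4\varepsilon}3+\frac9{4k}-\frac1{200\ell}\le1+\frac{4\varepsilon}3-\frac1{400\ell}<1 .$$

This contradicts (3). ∎

**Theorem 3.** *If $n\ge2$ and $n^3\le N\le2^n$, then*

$$\frac e{e-1}-34\sqrt{\frac{\log_2N}n}\ \le\ \Lambda(n,N)\ \le\ \frac e{e-1}-\frac1{40500}\sqrt{\frac{\log_2N}n}.$$

**Proof.** The lower bound is Proposition 2. For the upper bound, let $h=\lfloor\frac13\log_2N\rfloor$ and $\ell=\lceil\sqrt{n/h}\rceil$. Then $\frac16\log_2N\le h\le n$, so $\ell\le2\sqrt{n/h}\le5\sqrt{n/\log_2N}$.

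Take the covers of Algorithm A. For each $(h,\ell)$-set whose rank is less than its cardinality, add the maximal cover given by Lemma 2. The rank inequalities of the other $(h,\ell)$-sets follow from the bounds. The number of covers is at most $n^3/2+n^22^h/2\le N$, and Proposition 3 applies. ∎

**Corollary 1.** *For relaxations made of covers and bounds alone, the worst-case loss of Algorithm A is exactly $e/(e-1)$. No procedure that selects $2^{o(n)}$ covers has a smaller worst-case loss.*

**Proof.** Combine Theorem 2 with Proposition 2, and let $n\to\infty$. ∎

In particular, the worst-case losses of $Q_0,Q_1,Q_2,Q_3,\dots$ are $2,\ 5/3,\ \tau,\ \tau,\dots$

## 5 Strength of covers appended to the knapsack constraint

Let $P$ be the set of points of $[0,1]^n$ that satisfy (1). In this section the selected covers are appended to $P$. For a relaxation $Q\subseteq P$, the loss $L(Q)$ is also the least $\lambda$ with $Q\subseteq\lambda(P\cap M)$. So the comparison is with appending all maximal covers.

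**Lemma 5.** *Let $k\ge1$. If a relaxation $Q\subseteq P$ satisfies the inequalities of all maximal covers of rank less than $k$, then $L(Q)<1+1/k$.*

**Proof.** Let $x\in P$, and let $S$ be a maximal cover of rank $t\ge k$. Let $w_0\le\dots\le w_t$ be its $t+1$ smallest coefficients, and put $\Delta=\sum_{i<t}(w_t-w_i)$. Then

$$w_tX(S)-\Delta\le\sum_{j\in S}a_jx_j\le b<\sum_{i=0}^tw_i=(t+1)w_t-\Delta .$$

Hence $X(S)/t<1+1/t\le1+1/k$, and (2) applies. ∎

For $1\le k\le n-2$ and $0<\delta<1$, consider the constraint

$$x_1+\dots+x_{n-1}+(1+\delta)x_n\le k+1. \tag{10}$$

**Lemma 6.** *Let $T\subseteq[1,n-1]$ with $|T|=k$. If a family of maximal covers of (10) does not contain $T\cup\{n\}$, then appending it to $P$ leaves a loss of at least $1+\frac1{k(1+\delta)}$.*

**Proof.** The point $x=\mathbf 1_T+\frac1{1+\delta}\mathbf 1_{\{n\}}$ belongs to $P$. Every proper subset of $T\cup\{n\}$ fits, so $x$ can only violate the rank inequality of a set $U\supseteq T\cup\{n\}$. If this inclusion is strict, then $r(U)\ge k+1>X(U)$. Thus $x$ satisfies the whole family. Since $r(T\cup\{n\})=k$, the claim follows from (2). ∎

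**Theorem 4.** *Let $1\le k\le n-2$ and $\sum_{i=1}^{k-1}\binom{n-1}i\le N<\binom{n-1}k$. Over constraints in $n$ variables, appending to $P$ the first $N$ covers of Algorithm 1 (or all of them, if there are fewer) has worst-case loss exactly $1+1/k$. No rule for choosing $N$ maximal covers has a smaller worst-case loss.*

**Proof.** By Theorem 1, two maximal covers of rank $i$ with the same $i$ smallest indices are nested, and hence equal. These $i$ indices lie in $[1,n-1]$, so there are at most $\binom{n-1}i$ maximal covers of rank $i$. The first $N$ covers of Algorithm 1 therefore include all those of rank less than $k$, and Lemma 5 gives the upper bound.

For the lower bound, any $N$ maximal covers of (10) omit one of the $\binom{n-1}k$ sets $T\cup\{n\}$. Apply Lemma 6 and let $\delta\to0$. ∎

**Corollary 2.** *The worst-case loss of $P\cap Q_s$ is $1+1/(s+1)$. That of appending to $P$ the covers of Algorithm 2 is $3/2$.*

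**Proof.** By Theorem 1, the order of a maximal cover is at most its rank. So the upper bounds follow from Lemmas 3 and 5.

For the first lower bound, apply Lemma 6 with $k=s+1$, $n=k+2$ and $T=[1,k]$. The set $T\cup\{n\}$ has order $s+1$. For the second, take $k=2$, $n=5$ and $T=\{1,2\}$. The only consecutive minimal cover with three elements is $\{3,4,5\}$, so Algorithm 2 does not return $\{1,2,5\}$. In both cases let $\delta\to0$. ∎

Constraint (10) can be tightened by raising its last coefficient to 2. One might therefore hope to beat Theorem 4 with tightened constraints, lifted covers or other cuts. The next theorem rules this out asymptotically. As in [7, 9], the proof exhibits many points of which one valid inequality can cut off only a few.

**Theorem 5.** *Let $k,d\ge1$ be integers, $n\ge k+1$ and $p=\lfloor n/(k+1)\rfloor$. There is a constraint (1) in $n$ variables for which every relaxation defined by the bounds and fewer than $\frac1{k+1}(p/d)^k$ valid inequalities has loss at least $\frac d{d+1}\big(1+\frac1k\big)$.*

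**Proof.** Let $I_i=[ip+1,(i+1)p]$ for $i\in[0,k]$. There are $p^{k+1}$ sets with one index in each $I_i$, and the sum of their indices takes at most $(k+1)p$ values. So there is a family $\mathcal C$ of at least $p^k/(k+1)$ such sets with a common sum $\sigma$.

Take $a_j=n+j$ and $b=(k+1)n+\sigma-1$. Each $C\in\mathcal C$ has weight $b+1$ and rank $k$. Put $x^C=\frac d{d+1}\mathbf 1_C$. By (2), it suffices to show that a valid inequality $\sum_j\pi_jx_j\le\pi_0$ cuts off at most $d^k$ of the points $x^C$.

Replacing negative coefficients by 0 keeps the inequality valid and can only cut off more of these points. Since every singleton fits, we may thus assume that $0\le\pi_j\le\pi_0$ for all $j\in J$.

Suppose that $x^C$ is cut off, that is, $\sum_{j\in C}\pi_j>(1+1/d)\,\pi_0$. In particular $\pi_0>0$. Let $j\in C\cap I_i$, and let $j'\in I_i$ with $j'<j$. The set $(C\setminus\{j\})\cup\{j'\}$ fits, so $\pi_j-\pi_{j'}>\pi_0/d$.

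Hence the indices of $I_i$ that occur in the sets cut off have coefficients pairwise more than $\pi_0/d$ apart, and there are at most $d$ of them. A member of $\mathcal C$ is determined by its indices in $I_1,\dots,I_k$, so at most $d^k$ points are cut off. ∎

**Note.** For fixed $k$ and $o(n^k)$ inequalities, $d$ can be taken to tend to infinity with $n$. The worst-case loss is then at least $1+1/k-o(1)$, whereas Algorithm 1 reaches $1+1/k$ with $O(n^{k-1})$ covers.

## 6 Conclusions

The table gives the worst-case losses obtained. All are measured against the relaxation given by all maximal covers, not against the convex hull of the solutions of (1).

| Covers used | Covers and bounds alone | Constraint (1) kept |
|---|---|---|
| Extensions of consecutive minimal covers | $2$ | $2$ |
| Algorithm 2 | $5/3$ | $3/2$ |
| Algorithm A | $e/(e-1)$ | $4/3$ |
| Best $N$ covers | $\frac e{e-1}-\Theta\Big(\sqrt{\frac{\log N}n}\Big)$, for $n^3\le N\le2^n$ | $1+\frac1k$, for $N$ as in Theorem 4 |

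Algorithm 2 loses only a constant factor, however small the share of maximal covers that it finds. With covers alone, that factor can be lowered from $5/3$ to $e/(e-1)$ in polynomial time, and by no further constant with a subexponential number of covers. When the knapsack constraint is kept, the truncation suggested in [10] is worst-case optimal for the values of $N$ in Theorem 4. The constants in Theorem 3 have not been optimized, and their best values remain open.
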